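\documentclass[reprint,aip,jcp]{revtex4-2}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Nex}{N_{\mathrm{ex}}}
\newcommand{\Nap}{N_{\mathrm{ap}}}
\DeclareMathOperator{\bin}{bin}

\begin{document}

\title{Minimal number of neurons in universal neuron product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron product state (NPS) on $K$ spin-orbitals is a product of factors $\phi(b+\vec{w}^T\vec{n})$. Li, Zhao, and Zhang [arXiv:2511.04932] showed that such products can approximate any real wavefunction. Their constructions use $2^K$ neurons for $\phi=\tanh$, and a number that grows with the accuracy for general $\phi$. We show that if $\phi$ is continuous and changes sign at an isolated zero, then $\lceil 2^K/K\rceil$ neurons represent every real wavefunction exactly, up to normalization, whenever $K$ is a power of two or $K\ge4096$. Fewer than $2^{K+1}/K$ suffice for every $K$. For $\tanh$ and many other activation functions, the number $\lceil 2^K/K\rceil$ cannot be lowered for any $K\ge2$, even for approximation, although parameter counting would allow fewer neurons. A second, adjacent sign change reduces the number to $\lceil 2^K/(K+1)\rceil$ for large $K$. For $\cos$ this is optimal unless $K+1$ divides $2^K-1$, in which case it is optimal to within one neuron. The same number of hidden units makes the complex restricted Boltzmann machine exact for all complex wavefunctions, again within one unit of the optimum. We also give a necessary and sufficient condition for universality that holds for all continuous activation functions.
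\end{abstract}

\maketitle

\section{Introduction}
The Fock space of $K$ spin-orbitals has dimension $D_K=2^K$, so many-body calculations rely on ans\"atze whose size can be increased step by step. For the traditional ans\"atze it is known where this process ends. Configuration interaction is exact once all determinants are included, and a matrix product state is exact at bond dimension $2^{\lfloor K/2\rfloor}$. Neural network quantum states, introduced by Carleo and Troyer\cite{carleo} in the form of a restricted Boltzmann machine (RBM), are usually justified by a universal approximation theorem instead. Such a theorem need not say whether the ansatz ever becomes exact, or at what size.

This work answers these questions for the neuron product states\cite{wu,li} (NPS),
\begin{equation}
\Psi_{\mathrm{NPS}}(\vec{n})=\prod_{\alpha=1}^{N_h}\phi(L_\alpha(\vec{n})),\quad
L_\alpha(\vec{n})=b_\alpha+\vec{w}_\alpha^T\vec{n}.\label{eq:nps}
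\end{equation}
Here $\vec{n}\in\mathcal{B}^K=\{0,1\}^K$ lists the occupation numbers, $\phi:\mathbb{R}\to\mathbb{R}$ is the activation function, and the parameters are real. Each factor is called a neuron. As in the Appendix of Ref.~\onlinecite{li}, a target $\Psi\in\mathbb{R}^{D_K}$ is compared with $\mathcal{N}\Psi_{\mathrm{NPS}}$, where $\mathcal{N}>0$ is a normalization constant. Let $\Nex(\phi,K)$ be the least $N_h$ for which the vectors $\mathcal{N}\Psi_{\mathrm{NPS}}$ fill $\mathbb{R}^{D_K}$, and let $\Nap(\phi,K)$ be the least $N_h$ for which they are dense. Clearly $\Nap\le\Nex$.

Li, Zhao, and Zhang\cite{li} proved that $\Nap\le2^K$ for saturating functions such as $\tanh$. Their main result (Theorem 4 of Ref.~\onlinecite{li}) concerns locally analytic $\phi$. It states that NPS are universal if and only if $\phi$ takes both signs and $\ln\phi$ is not a polynomial of degree less than $K$. The proof repeats each neuron a number of times that depends on the target and the accuracy. It therefore gives no finite bound on $\Nap$, for example for the function $\cos$ used in Ref.~\onlinecite{wu}.

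We call $x_0$ a \emph{crossing} of a continuous function $\phi$ if, for some $\delta>0$, $\phi$ is strictly positive on one of the intervals $(x_0-\delta,x_0)$, $(x_0,x_0+\delta)$ and strictly negative on the other. Every real analytic function on $\mathbb{R}$ that takes both signs has a crossing, and the proof in Ref.~\onlinecite{li} assumes one. We will show that a crossing alone gives exact representation with about $2^K/K$ neurons, and we will prove matching lower bounds. For the two activation functions above and $K\ge4096$, the outcome is
\begin{align}
\Nap(\tanh,K)&=\Nex(\tanh,K)=\left\lceil\frac{2^K}{K}\right\rceil,\label{eq:tanh}\\
\Nap(\cos,K)&=\Nex(\cos,K)=\left\lceil\frac{2^K}{K+1}\right\rceil.\label{eq:cos}
\end{align}
Equation \eqref{eq:tanh} also holds for $K=2,4,8,\dots$. In Eq.~\eqref{eq:cos} we assume that $K+1$ does not divide $2^K-1$; otherwise our bounds allow either number to be smaller by one.

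The closest earlier counts concern the RBM. For probability distributions, Mont\'ufar and Ay\cite{ay} showed that $2^{K-1}-1$ hidden units suffice for approximation, and Mont\'ufar and Rauh\cite{rauh} reduced this to $O(2^K\log K/K)$. For complex parameters, the dimension formula of Mont\'ufar and Morton\cite{morton} implies that $\lceil2^K/(K+1)\rceil-1$ units represent a generic state. Antolini, Mont\'ufar, and Oneto\cite{antolini} studied the corresponding entrywise products of rank-two tensors. They showed that twice the generic number of factors suffices when no amplitude vanishes, while their construction for an arbitrary state uses $2^{K-1}$ factors. We will show that, for $K\ge4096$, one unit more than the generic number suffices for all states. A dimension formula cannot settle the real problem: a real model of full dimension can miss an open set, and Eq.~\eqref{eq:tanh} exceeds the parameter count by about $2^K/K^2$ neurons.

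Our construction starts from an NPS that vanishes identically, with exactly one factor vanishing at each configuration, and then perturbs it. This reduces the problem to covering $\mathcal{B}^K$ by affinely independent sets that are cut out by single neurons. Assigning about $K$ points on a hyperplane to one group of units goes back to Baum's work on points in general position.\cite{baum} Hamming codes were used for the RBM by Cueto, Morton, and Sturmfels.\cite{cueto} Aaronson \emph{et al.}\cite{aaronson} used coverings by Hamming spheres to prescribe the zero set of a product of affine functions, a task for which $O(2^K/K^2)$ factors are now known to suffice.\cite{covers} We use the same spheres for the bound that is valid for all $K$. The sharp counts require a different covering, with fewer than $K+1$ repeated vertices in total.

Section \ref{sec:one} treats activation functions with a crossing and proves the lower bound in Eq.~\eqref{eq:tanh}. Section \ref{sec:two} treats two adjacent crossings, and Sec.~\ref{sec:rbm} the complex RBM. Section \ref{sec:general} characterizes universality for all continuous $\phi$, and the last section concludes. The covering is constructed in the Appendix.

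\section{Neuron product states (NPS) with a crossing}\label{sec:one}
In this section $\phi$ is continuous and has a crossing $x_0$. No differentiability is assumed.

\begin{theorem}\label{thm:upper}
For every $K\ge1$,
\begin{equation}
\Nex(\phi,K)\le2^{K-\lfloor\log_2K\rfloor}<2^{K+1}/K.\label{eq:allK}
\end{equation}
If $K$ is a power of two or $K\ge4096$, then
\begin{equation}
\Nex(\phi,K)\le\lceil2^K/K\rceil.\label{eq:upper}
\end{equation}
\end{theorem}

We say that $\phi$ is \emph{doubling} about $x_0$ if there is a constant $C\ge1$ such that
\begin{equation}
C^{-1}|\phi(x)|\le|\phi(y)|\le C|\phi(x)|\label{eq:doubling}
\end{equation}
whenever $|x-x_0|\le|y-x_0|\le2|x-x_0|$. Examples are $\tanh$, $\arctan$, the error function, the leaky rectified linear unit, and every polynomial of odd degree with a single real zero.

\begin{theorem}\label{thm:lower}
If $\phi$ is doubling about its crossing and $K\ge2$, then
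\begin{equation}
\Nap(\phi,K)\ge\lceil2^K/K\rceil.
\end{equation}
With fewer neurons, some strictly positive wavefunction cannot be approximated arbitrarily well.
\end{theorem}

The proof of Theorem \ref{thm:upper} uses a classical extension of the intermediate value theorem.\cite{kulpa}

\begin{lemma}[Poincar\'e--Miranda]\label{lem:pm}
Let $F:[-\delta,\delta]^D\to\mathbb{R}^D$ be continuous. Suppose that each component $F_i$ is nonpositive on one of the two faces $t_i=\pm\delta$ and nonnegative on the other. Then $F$ has a zero.
\end{lemma}

It turns a covering of the hypercube into an exact representation.

\begin{lemma}\label{lem:exact}
Let $L_1,\dots,L_{N_h}$ be affine functions, and let $S_\alpha=\{\vec{n}\in\mathcal{B}^K:\phi(L_\alpha(\vec{n}))=0\}$. Suppose that
\begin{enumerate}
\item the sets $S_\alpha$ cover $\mathcal{B}^K$,
\item each $S_\alpha$ is affinely independent,
\item $L_\alpha(\vec{n})$ is a crossing of $\phi$ for every $\vec{n}\in S_\alpha$.
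\end{enumerate}
Then $\Nex(\phi,K)\le N_h$.
\end{lemma}

\begin{proof}
By affine independence, for each $\vec{v}\in S_\alpha$ there is an affine function $\ell_{\alpha,\vec{v}}$ that equals $1$ at $\vec{v}$ and $0$ on the rest of $S_\alpha$. Adding a small nonzero multiple of $\ell_{\alpha,\vec{v}}$ to $L_\alpha$ removes $\vec{v}$ from $S_\alpha$, because a crossing is an isolated zero. It leaves the values on the rest of $S_\alpha$ unchanged, and by continuity it creates no new zero. We may therefore assume that the $S_\alpha$ partition $\mathcal{B}^K$.

Introduce one variable $t_{\vec{v}}$ for each vertex, and put
\begin{equation}
L_\alpha^{t}=L_\alpha+\sum_{\vec{v}\in S_\alpha}t_{\vec{v}}\,\ell_{\alpha,\vec{v}}.
\end{equation}
Let $F(t)\in\mathbb{R}^{D_K}$ be the NPS built from these functions. If $\vec{v}\in S_\beta$ and $x_{\vec{v}}=L_\beta(\vec{v})$, its amplitude at $\vec{v}$ is
\begin{equation}
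F_{\vec{v}}(t)=\phi(x_{\vec{v}}+t_{\vec{v}})\,B_{\vec{v}}(t),\label{eq:F}
\end{equation}
where $B_{\vec{v}}(t)=\prod_{\alpha\ne\beta}\phi(L_\alpha^t(\vec{v}))$. Since the $S_\alpha$ are disjoint, $B_{\vec{v}}(0)\ne0$.

Choose $\delta>0$ so small that, for every $\vec{v}$, the function $B_{\vec{v}}$ has no zero on $[-\delta,\delta]^{D_K}$ and $\phi(x_{\vec{v}}-\delta)\phi(x_{\vec{v}}+\delta)<0$. Each $B_{\vec{v}}$ then has constant sign on this box. By compactness there is $\eta>0$ such that each $F_{\vec{v}}$ is at least $\eta$ on one of the faces $t_{\vec{v}}=\pm\delta$ and at most $-\eta$ on the other. Given $\Psi$, take $\mathcal{N}>\max|\Psi|/\eta$. Lemma \ref{lem:pm}, applied to $F-\Psi/\mathcal{N}$, gives a point $t$ with $\mathcal{N}F(t)=\Psi$.
\end{proof}

Call an affine function $h$ \emph{admissible} if it has exactly $K$ zeros on $\mathcal{B}^K$, these zeros are affinely independent,
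\begin{equation}
-2/K<h(\vec{n})\le1\quad\text{for all }\vec{n}\in\mathcal{B}^K,\label{eq:range}
\end{equation}
and $h=1$ at exactly one vertex. The set $\{\vec{n}:h(\vec{n})=0\}$ will be called a \emph{cell of size $K$}, and the set $\{\vec{n}:h(\vec{n})\in\{0,1\}\}$ a \emph{cell of size $K+1$}. Both are affinely independent.

\begin{lemma}\label{lem:cover}
Let $K\ge4096$ and $M\in\{K,K+1\}$. Then $\mathcal{B}^K$ is a union of $\lceil2^K/M\rceil$ cells of size $M$.
\end{lemma}

This lemma is proved in the Appendix. We now prove Theorem \ref{thm:upper}.

\begin{proof}
Suppose that $h_1,\dots,h_{N_h}$ are affine functions whose zero sets in $\mathcal{B}^K$ are affinely independent and cover $\mathcal{B}^K$. For small $\theta>0$, the functions $L_\alpha=x_0+\theta h_\alpha$ map $\mathcal{B}^K$ into an interval in which $x_0$ is the only zero of $\phi$. They therefore satisfy the hypotheses of Lemma \ref{lem:exact}. Lemma \ref{lem:cover} with $M=K$ now gives Eq.~\eqref{eq:upper} for $K\ge4096$.

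For arbitrary $K$, put $k=\lfloor\log_2K\rfloor$ and identify $\mathcal{B}^K$ with $\mathbb{F}_2^K$, with addition $\oplus$. Take a linear map $\sigma:\mathbb{F}_2^K\to\mathbb{F}_2^k$ that sends the first $2^k$ unit vectors $\vec{e}_j$ to the $2^k$ distinct elements of $\mathbb{F}_2^k$. Its kernel has $2^{K-k}$ elements. For each $\vec{z}$ in the kernel, let $h_{\vec{z}}(\vec{n})$ be the Hamming distance from $\vec{n}$ to $\vec{z}$, minus one. This function is affine, and its zeros are the $K$ neighbors of $\vec{z}$, which are affinely independent. Every $\vec{n}$ has $\sigma(\vec{n})=\sigma(\vec{e}_j)$ for some $j$, so it is a neighbor of the kernel element $\vec{n}\oplus\vec{e}_j$. This proves Eq.~\eqref{eq:allK}, and with it Eq.~\eqref{eq:upper} for $K=2^k$.
\end{proof}

Remarks: Vanishing amplitudes are reproduced exactly, so a target with a fixed electron number needs no projection. For $\phi=\tanh$ and $\max|\Psi|<1$, one can even take $\mathcal{N}=1$. In the proof of Lemma \ref{lem:exact}, once the $S_\alpha$ are disjoint, fix $\delta$ with $\tanh\delta>\max|\Psi|$ and multiply every $L_\alpha$ by a large constant. Then $|B_{\vec{v}}|$ tends to $1$ uniformly on the box, and Lemma \ref{lem:pm} applies to $F-\Psi$.

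Theorem \ref{thm:lower} rests on the fact that, on a logarithmic scale and up to normalization, a doubling neuron has only $K$ degrees of freedom. The argument follows the idea of logarithmic limit sets\cite{bergman} and their description for linear spaces by flags of flats.\cite{ardila}

\begin{lemma}\label{lem:log}
Let $\phi$ be doubling about its crossing. There is a constant $E=E(\phi,K)$ with the following property. For every affine $L$ such that $\phi\circ L$ has no zero on $\mathcal{B}^K$, there is a partition of $\mathcal{B}^K$ into $K+1$ classes such that $\ln|\phi\circ L|$ differs by at most $E$ from a function that is constant on each class.
\end{lemma}

\begin{proof}
After a shift we may take $x_0=0$. Choose vertices $\vec{v}_0,\dots,\vec{v}_K$ in turn, letting $\vec{v}_j$ minimize $|L|$ among the vertices outside the affine hull of $\vec{v}_0,\dots,\vec{v}_{j-1}$. They form an affine basis, and $|L(\vec{v}_0)|\le\dots\le|L(\vec{v}_K)|$. Let the $j$th class consist of the vertices that lie in the affine hull of $\vec{v}_0,\dots,\vec{v}_j$ but not in that of $\vec{v}_0,\dots,\vec{v}_{j-1}$.

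A vertex $\vec{n}$ of this class is an affine combination $\sum_{i\le j}\mu_i\vec{v}_i$. There are finitely many vertices and finitely many bases, so $\sum_i|\mu_i|\le2^A$ for a positive integer $A$ that depends only on $K$. Hence
\begin{equation}
|L(\vec{v}_j)|\le|L(\vec{n})|\le2^A|L(\vec{v}_j)|.
\end{equation}
Applying Eq.~\eqref{eq:doubling} $A$ times shows that the values of $\ln|\phi\circ L|$ at $\vec{n}$ and $\vec{v}_j$ differ by at most $E=A\ln C$.
\end{proof}

With Lemma \ref{lem:log} we can prove Theorem \ref{thm:lower}.

\begin{proof}
The functions that are constant on each class of a partition into $K+1$ classes form a subspace of dimension $K+1$. Every such subspace contains the constant functions, so a sum of $N_h$ of them has dimension at most $N_hK+1$. Let $U$ be the union of all these sums, of which there are finitely many. By Lemma \ref{lem:log}, every NPS with $N_h$ neurons and no zero amplitude satisfies
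\begin{equation}
\operatorname{dist}(\ln|\mathcal{N}\Psi_{\mathrm{NPS}}|,U)\le N_hE\label{eq:dist}
\end{equation}
in the maximum norm.

Suppose that $N_hK+1<2^K$. Then $U$ is a finite union of proper subspaces. Multiplying a vector outside $U$ by a large number gives $g$ with $\operatorname{dist}(g,U)>N_hE$. If a sequence of vectors $\mathcal{N}\Psi_{\mathrm{NPS}}$ converged to $\Psi=e^g$, its terms would eventually have no zeros and their logarithms would converge to $g$. This contradicts Eq.~\eqref{eq:dist}.

Thus $N_hK\ge2^K-1$ is necessary. Equality is impossible for $K\ge2$. Indeed, if $K$ divided $2^K-1$, its least prime factor $p$ would be odd, and the order of $2$ modulo $p$ would divide $\gcd(K,p-1)=1$. Hence $N_hK\ge2^K$.
\end{proof}

Remarks: For eight spin-orbitals and $\phi=\tanh$, the minimum is exactly $32$ neurons. The construction of Ref.~\onlinecite{li} uses $256$, and parameter counting only shows that $29$ are needed.

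\section{NPS with two adjacent crossings}\label{sec:two}
A second crossing allows a neuron to vanish at $K+1$ affinely independent vertices and nowhere else, so that all of its parameters can be used.

\begin{theorem}\label{thm:two}
Let $K\ge4096$, and let $\phi$ be continuous with crossings $x_0<x_1$. Suppose that $\phi$ has no other zero in $[x_0-2(x_1-x_0)/K,\,x_1]$. Then
\begin{equation}
\Nex(\phi,K)\le\left\lceil\frac{2^K}{K+1}\right\rceil.\label{eq:two}
\end{equation}
Conversely, for every $K$ and every locally Lipschitz $\phi$,
\begin{equation}
\Nex(\phi,K)\ge\left\lceil\frac{2^K-1}{K+1}\right\rceil.\label{eq:count}
\end{equation}
If $\phi$ is a polynomial or a trigonometric polynomial, the bound \eqref{eq:count} also holds for $\Nap$.
\end{theorem}

\begin{proof}
Take the admissible functions $h_\alpha$ given by Lemma \ref{lem:cover} with $M=K+1$, and set $L_\alpha=x_0+(x_1-x_0)h_\alpha$. By Eq.~\eqref{eq:range}, $\phi(L_\alpha(\vec{n}))=0$ exactly when $h_\alpha(\vec{n})\in\{0,1\}$. Lemma \ref{lem:exact} gives Eq.~\eqref{eq:two}.

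The lower bounds are parameter counts. The vector $\mathcal{N}\Psi_{\mathrm{NPS}}$ depends on $P=N_h(K+1)+1$ parameters. Suppose that $P<D_K$. If $\phi$ is locally Lipschitz, so is the parametrization, and its image has measure zero. If $\phi$ is a polynomial, the $D_K$ amplitudes are polynomials in $P$ variables. If $\phi$ is a trigonometric polynomial, they are rational functions of the $P$ variables $\mathcal{N}$, $e^{ib_\alpha}$, $e^{iw_{\alpha k}}$. In both cases they are algebraically dependent. A nonzero polynomial then vanishes on the closure of the image, which cannot be all of $\mathbb{R}^{D_K}$.
\end{proof}

Remarks: If there is no zero between the two crossings, the hypothesis holds for all large $K$, since $x_0$ is an isolated zero. For $\cos$ it holds for every $K\ge4096$, with $x_0=-\pi/2$ and $x_1=\pi/2$. The bounds \eqref{eq:two} and \eqref{eq:count} coincide unless $K+1$ divides $2^K-1$, and in particular for every odd $K$. This proves Eq.~\eqref{eq:cos}.

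\section{Restricted Boltzmann machine (RBM) states}\label{sec:rbm}
The RBM wavefunction\cite{carleo} can be written as
\begin{equation}
\Psi_{\mathrm{RBM}}(\vec{n})=e^{\vec{a}^T\vec{n}}\prod_{\alpha=1}^{N_h}\left(1+e^{b_\alpha+\vec{w}_\alpha^T\vec{n}}\right),
\end{equation}
with complex parameters.

\begin{theorem}\label{thm:rbm}
Let $K\ge4096$ and $N_h=\lceil2^K/(K+1)\rceil$. Every $\Psi\in\mathbb{C}^{D_K}$ equals $\mathcal{N}\Psi_{\mathrm{RBM}}$ for some $\mathcal{N}>0$ and some parameters with $\vec{a}=\vec{0}$. With $N_h-2$ or fewer hidden units, the multiples of RBM states are not dense in $\mathbb{C}^{D_K}$.
\end{theorem}

\begin{proof}
Put $\phi(x)=1+e^x$ and $L_\alpha=i\pi(1+2h_\alpha)$, with $h_\alpha$ as in the previous proof. Then $\phi\circ L_\alpha$ vanishes exactly where $h_\alpha$ is an integer, that is, on the cell of $h_\alpha$. The zeros of $\phi$ are isolated, so the zero sets can be made disjoint as in Lemma \ref{lem:exact}. For complex $t$, the map $F$ in Eq.~\eqref{eq:F} is holomorphic and $F(0)=0$. Its Jacobian at $0$ is diagonal, with entries $\phi'(x_{\vec{v}})B_{\vec{v}}(0)=-B_{\vec{v}}(0)\ne0$. By the inverse function theorem, its image contains a neighborhood of $0$, and hence $\Psi/\mathcal{N}$ for large $\mathcal{N}$.

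With $N$ hidden units and a free prefactor, the amplitudes are polynomials in $(N+1)(K+1)$ variables. For $N\le N_h-2$ this number is less than $2^K$, so the amplitudes are algebraically dependent.
\end{proof}

\section{NPS with general continuous activation functions}\label{sec:general}
We return to real parameters and drop the assumption of a crossing. Here \emph{universal} has the meaning of Ref.~\onlinecite{li}: the vectors $\mathcal{N}\Psi_{\mathrm{NPS}}$, with $N_h$ unrestricted, are dense in $\mathbb{R}^{D_K}$.

\begin{theorem}\label{thm:iff}
For continuous $\phi$, the NPS ansatz on $K$ spin-orbitals is universal if and only if there is an affine function $L$ with
\begin{equation}
\prod_{\vec{n}\in\mathcal{B}^K}\phi(L(\vec{n}))<0.\label{eq:odd}
\end{equation}
\end{theorem}

As in Ref.~\onlinecite{li}, we treat signs and moduli separately and use Fourier coefficients for the moduli.

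\begin{proof}
Consider a target with one amplitude $-1$ and all others $+1$. The amplitudes of any close approximation have a negative product, so one of its neurons satisfies Eq.~\eqref{eq:odd}.

Conversely, assume Eq.~\eqref{eq:odd}. The neuron $\phi\circ L$ has no zero and is negative on a set $Z$ of odd size. The shifts $\vec{n}\mapsto\vec{n}\oplus\vec{u}$ are affine over $\mathbb{R}$, so $\prod_{\vec{u}\in Z}\phi(L(\vec{n}\oplus\vec{u}))$ is an NPS. Its negative factors at $\vec{n}$ correspond to the $\vec{u}\in Z$ with $\vec{n}\oplus\vec{u}\in Z$. Their number is odd for $\vec{n}=\vec{0}$. It is even otherwise, by the pairing $\vec{u}\leftrightarrow\vec{n}\oplus\vec{u}$. This NPS is thus negative only at $\vec{0}$, and products of its shifts realize every sign pattern. It remains to approximate strictly positive targets.

Let $I$ be a connected component of $\{x:\phi(x)>0\}$, and put $\kappa=\ln\phi$ on $I$. Since $\phi$ takes both signs, $I$ has a finite endpoint, at which $\kappa\to-\infty$. Let $\Gamma\subset\mathbb{R}^{D_K}$ be the closure of the set of finite sums $\mathrm{const}+\sum_\alpha\kappa\circ L_\alpha$ with $L_\alpha(\mathcal{B}^K)\subset I$. It is closed under addition and shifts. The sum of all shifts of a function is constant, so $\Gamma$ is also closed under negation. The allowed $L_\alpha$ form a convex set containing constant functions, so $\Gamma$ is connected. Being a closed connected subgroup of $\mathbb{R}^{D_K}$, it is a linear subspace.

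By shift invariance, $\Gamma$ contains the character $\chi_T=(-1)^{\sum_{k\in T}n_k}$ as soon as one of its elements has a nonzero Fourier coefficient at $T$. For $|T|=q\ge1$, this coefficient of $\kappa(x+\omega\sum_{k\in T}n_k)$ is
\begin{equation}
2^{-q}\sum_{j=0}^q(-1)^j\binom{q}{j}\kappa(x+j\omega).
\end{equation}
Fix a small $\omega$ pointing from the finite endpoint into $I$, and let $x$ tend to that endpoint. The term $j=0$ diverges while the others stay bounded, so the coefficient is eventually nonzero. Hence $\Gamma$ contains all characters and equals $\mathbb{R}^{D_K}$. Exponentiating completes the proof.
\end{proof}

Remarks: No condition on $\ln\phi$ is needed. On the other hand, the two conditions of Ref.~\onlinecite{li} do not suffice for piecewise defined functions without a crossing. The function
\begin{equation}
\phi(x)=\operatorname{sgn}(x)\max\bigl\{0,\,1-2\bigl||x|-1\bigr|\bigr\}
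\end{equation}
satisfies both of them. If $\phi\circ L$ has no zero on $\mathcal{B}^K$, every value of $L$ differs from its sign by less than $1/2$. On a square face, $L_{00}+L_{11}-L_{01}-L_{10}=0$, so the same combination of the signs has modulus less than $2$. An odd number of negative signs would make this modulus equal to $2$. For $K\ge2$ the hypercube is a disjoint union of square faces, so Eq.~\eqref{eq:odd} fails and this $\phi$ is not universal.

\section{Conclusion}
One isolated sign change makes NPS exact with about $2^K/K$ neurons. For $K\ge4096$, the minimal number is $\lceil2^K/K\rceil$ for doubling activation functions such as $\tanh$, whereas $\cos$ and the complex RBM reach the parameter count to within one neuron. Two gaps remain in these counts. One is the single neuron just mentioned. The other is the range $K<4096$, where in general we determine the minimum only to within a factor of about two; the threshold has not been optimized. The results concern representability, and the constant $\mathcal{N}$ in the construction can be very large. It would be useful to know whether representations of minimal size can be well conditioned, and what the minimum is when only the amplitudes in a sector of fixed electron number are prescribed.

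\section*{Appendix: Proof of Lemma \ref{lem:cover} on coverings of the hypercube}
We first construct cells in which all but $O(\log K)$ vertices can be moved independently. We then cut the hypercube into small subcubes, arrange that each subcube receives enough points, and finally distribute the points within each subcube.

\subsection{Choice of parameters}
Fix $K\ge4096$ and $M\in\{K,K+1\}$, and put
\begin{equation}
r=\lceil\log_2(3K^2)\rceil,\quad R=r+4,\quad d=K-r.
\end{equation}
Then $r\ge26$, and
\begin{equation}
2^r\ge3K^2,\qquad(2R+1)^2\le K-1.\label{eq:par1}
\end{equation}
To check the second inequality, note that $2R+1=2r+9$. For $r\le27$ its square is at most $3969$. For $r\ge28$ we have $K>(2^{r-1}/3)^{1/2}>(2r+9)^2+1$. Indeed, at $r=28$ the last two quantities exceed $6688$ and equal $4226$, respectively, and each increase of $r$ multiplies the former by $\sqrt2$ and the latter by less than $1.1$. In particular $2R<\sqrt{K}\le K/64$, so
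\begin{equation}
K-2R\ge2M/3.\label{eq:par2}
\end{equation}

\subsection{Cells with movable vertices}
Write a vertex as $(\vec{x},\vec{y})$, with $\vec{x}=(x_1,\dots,x_{K-R})$ and $\vec{y}=(y_0,\dots,y_{R-1})$. For an integer $0\le a<2^R$, let $\bin(a)\in\{0,1\}^R$ be its vector of binary digits, with digit $i$ belonging to $2^i$. Define integer weights by
\begin{align}
\lambda_1&=2^{R-2}-1,\qquad\lambda_2=2^{R-1}-1,\nonumber\\
\lambda_{3+i}&=2^{R-1}+2^i\qquad(0\le i\le R-3),\nonumber\\
\lambda_j&\in[7\cdot2^{R-3},\,2^R-1]\quad(R<j\le K-R).
\end{align}
The last $K-2R$ weights are free. Their three leading digits are $1$, and their digits $0,\dots,r$ are arbitrary. With $\Lambda=\sum_j\lambda_j$, set
\begin{equation}
h(\vec{x},\vec{y})=\frac1\Lambda\left(\sum_{j=1}^{K-R}\lambda_jx_j-\sum_{i=0}^{R-1}2^iy_i\right).\label{eq:h}
\end{equation}

\begin{lemma}\label{lem:cell}
For every choice of the free weights, $h$ is admissible. Its zeros include the vertices $(\vec{e}_j,\bin(\lambda_j))$ for $R<j\le K-R$. The other $2R$ zeros, and the vertex at which $h=1$, do not depend on the free weights.
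\end{lemma}

\begin{proof}
A given $\vec{x}$ extends to a zero of $h$ if and only if $\sum_j\lambda_jx_j<2^R$, and then $\vec{y}$ is the binary expansion of this sum. Any two of $\lambda_2,\dots,\lambda_{K-R}$ add up to at least $2^R$. Also, for $j\ge2$ we have $\lambda_1+\lambda_j<2^R$ exactly when $j\le R$. The zeros are therefore the origin and the vertices
\begin{align}
\vec{p}_j&=(\vec{e}_j,\bin(\lambda_j)),&&1\le j\le K-R,\nonumber\\
\vec{q}_j&=(\vec{e}_1+\vec{e}_j,\bin(\lambda_1+\lambda_j)),&&2\le j\le R.
\end{align}
There are $1+(K-R)+(R-1)=K$ of them, and only the $\vec{p}_j$ with $j>R$ involve free weights.

For affine independence we must show that the $\vec{p}_j$ and $\vec{q}_j$ are linearly independent. The $\vec{x}$-parts of the $\vec{p}_j$ are independent, and $\vec{q}_j-\vec{p}_1-\vec{p}_j=(\vec{0},\vec{c}_j)$ with
\begin{equation}
\vec{c}_j=\bin(\lambda_1+\lambda_j)-\bin(\lambda_1)-\bin(\lambda_j).
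\end{equation}
It is thus enough to show that $\vec{c}_2,\dots,\vec{c}_R$ are independent. Let $\vec{f}_0,\dots,\vec{f}_{R-1}$ be the unit vectors of the $\vec{y}$-space. From $\lambda_1+\lambda_{3+i}=2^{R-1}+2^{R-2}+(2^i-1)$ we obtain
\begin{equation}
\vec{c}_{3+i}=\vec{f}_{R-2}-\vec{f}_i-\sum_{l=i}^{R-3}\vec{f}_l.
\end{equation}
The first nonzero entry of this vector is in position $i$, so $\vec{c}_3,\dots,\vec{c}_R$ are independent. All of them have entry $0$ in position $R-1$. The vector $\vec{c}_2$ has entry $1$ there, because $\lambda_1,\lambda_2<2^{R-1}\le\lambda_1+\lambda_2$. This proves independence.

All weights are positive, so the maximum of $h$ is $1$, attained only at $\vec{x}=(1,\dots,1)$, $\vec{y}=\vec{0}$. By Eq.~\eqref{eq:par2}, $\Lambda\ge\frac78(K-2R)2^R>\frac12K2^R$. Hence $\min h=-(2^R-1)/\Lambda>-2/K$.
\end{proof}

\subsection{Fibers, pieces, and layers}
Project $\mathcal{B}^K$ onto $G=\mathbb{F}_2^d$ by forgetting $y_0,\dots,y_{r-1}$. The preimage of $g\in G$ will be called the \emph{fiber} $g$. It has $2^r$ vertices. Note that $y_r$ is one of the $d$ coordinates of $G$. From now on, $e_1,\dots,e_d$ denote the unit vectors of $G$.

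Let $T$ be the cell of size $M$ given by Eq.~\eqref{eq:h} when all free weights equal $2^R-1$. Call its $K-2R$ points $\vec{p}_j$ with $j>R$ \emph{movable}, and its other $m\le2R+1$ points \emph{fixed}. For $1\le j\le d$, let $T_j$ be the image of $T$ under the exchange of $y_r$ with the $j$th coordinate of $G$. A \emph{piece} of type $j$, with position $g\in G$ and offset $u\in\mathbb{F}_2^r$, is the shifted set $T_j\oplus(g,u)$. The fibers in which its points lie do not depend on the offset.

Permutations and flips of coordinates preserve admissibility. Since the digits $0,\dots,r$ of each free weight are arbitrary, Lemma \ref{lem:cell} gives the following rule.

\begin{quote}
$(*)$ In a piece of type $j$, a movable point lying in a fiber $g$ may be replaced by any vertex of the fiber $g$ or of the fiber $g\oplus e_j$. These replacements may be made independently for all movable points, and the result is a cell of size $M$.
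\end{quote}

A \emph{layer} of type $j$ consists of $2^d$ pieces of type $j$, one at each position. The offsets will be chosen at the end. In a layer, each point of $T_j$ has exactly one copy in each fiber. A layer therefore puts $m$ fixed points and $K-2R$ movable points into every fiber.

Write $2^r=cM+\rho$ with $0\le\rho<M$. Since $dM<K^2$, Eq.~\eqref{eq:par1} gives $c\ge3d$. Take $c$ layers, including at least three of each type.

Next, list $G$ as $g_1,\dots,g_{2^d}$ in Gray code order, so that consecutive elements differ in one coordinate. Put $k_i=\lceil i\rho/M\rceil$ for $0\le i\le2^d$. Then $k_i-k_{i-1}\in\{0,1\}$. Add one \emph{extra} piece of type $1$ at position $g_i$ whenever this difference is $1$. The total number of pieces is
\begin{equation}
c\,2^d+\left\lceil\frac{2^d\rho}{M}\right\rceil=\left\lceil\frac{2^K}{M}\right\rceil.\label{eq:total}
\end{equation}

\subsection{Balancing the fibers}
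The \emph{load} of a fiber is the number of points that the pieces put into it, counted with multiplicity. A \emph{move} $(g,j)$ lowers the load of $g$ by one and raises the load of $g\oplus e_j$ by one. We first list moves that bring every load to at least $2^r$, and then show that they can be carried out.

Consider a point of $T_1$ with projection $\tau\in G$. In the extra piece at $g_i$, its copy lies in the fiber $g_i\oplus\tau$. List the moves along the path from $g_i\oplus\tau$ to $g_i$ that flips the nonzero coordinates of $\tau$ in increasing order. Do this for every point of every extra piece. A move in direction $j$ on this path starts at $g_i\oplus\tau_{\ge j}$, where $\tau_{\ge j}$ is $\tau$ with its coordinates below $j$ set to zero. Thus the move and the point of $T_1$ together determine $g_i$, and each move has been listed at most $M$ times. After these moves, the load of $g_i$ is $cM+M(k_i-k_{i-1})$.

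Put $s_i=Mk_i-i\rho$, so that $s_0=0$ and $0\le s_i<M$. For $1\le i<2^d$, list the move from $g_i$ to $g_{i+1}$ a further $s_i$ times. For $i<2^d$, the load of $g_i$ becomes
\begin{equation}
cM+M(k_i-k_{i-1})+s_{i-1}-s_i=cM+\rho=2^r.
\end{equation}
The load of the last fiber becomes $2^r+s_{2^d}\ge2^r$.

Each move $(g,j)$ occurs fewer than $2M$ times in the whole list. By Eq.~\eqref{eq:par2}, the layers of type $j$ originally have at least $3(K-2R)\ge2M$ movable points in the fiber $g$. For each occurrence of $(g,j)$, reassign a different one of these points to the fiber $g\oplus e_j$. A movable point has only one original fiber and one type, so no point is reassigned twice. All these reassignments are permitted by $(*)$, and every fiber now has load at least $2^r$.

\subsection{Filling each fiber}
We choose the offsets, one piece at a time, so that all fixed points are distinct. The fixed points of a single piece are distinct for any offset. The extra pieces form part of one further layer, so each fiber receives at most $m(c+1)$ fixed points in total. A fixed point of the current piece coincides with a given earlier fixed point of the same fiber for exactly one offset. By Eq.~\eqref{eq:par1}, the number of excluded offsets is therefore at most
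\begin{equation}
m^2(c+1)\le(K-1)\left(\frac{2^r}{K}+1\right)<2^r,
\end{equation}
and some offset is always available.

In each fiber, the fixed points now occupy distinct vertices and the load is at least $2^r$. The fiber thus has at least as many movable points assigned to it as it has unoccupied vertices. Place one movable point on each unoccupied vertex, and place any that remain anywhere in the fiber. By $(*)$, every piece has become a cell of size $M$. These cells cover $\mathcal{B}^K$, and by Eq.~\eqref{eq:total} there are $\lceil2^K/M\rceil$ of them. This proves Lemma \ref{lem:cover}.

\end{document}
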